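# Linking Users Bin by Bin: The Price of Convex Bins on Smooth Trajectories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to link accounts across two location datasets, due to Riederer, Kim, Chaintreau, Korula and Lattanzi, is to cut space and time into bins, add up a score over the bins, and compute a maximum weight matching. This is the maximum likelihood rule when visits to different bins are independent. We determine how far it can be pushed when users follow continuous trajectories.

In our model, $n$ users move independently in the plane, and each domain logs exact positions at its own Poisson times, $m$ per user on average. Suppose that trajectories have Hölder smoothness $\beta>1$ and a suitably random origin and heading. We prove that if $\ln n\gg m^{2/(\beta+1)}\ln^2m$, the method links a vanishing fraction of users. This holds for every fixed partition into convex bins and for all scores at once, even scores fitted to the ground truth.

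For Gaussian (Riemann–Liouville) trajectories of index $H$ we obtain matching exponents. The best bins and scores need $(\ln n)^{\max\{1,(H+1)/2\}+o(1)}$ records per account, and a version of the original algorithm attains this. The best unrestricted algorithm needs $(1+o(1))\log_2 n/(4H)$ records. In this family, scoring bin by bin loses a power of $\ln n$ exactly when users have a velocity.

## 1. INTRODUCTION

Two services used by the same person rarely log her position at the same instant. What their records have in common is the path she took between them. The privacy risk of releasing both datasets depends on how much of that path an adversary can exploit.

Riederer et al. [14] gave a simple and effective attack. Their algorithm counts each account's records in each space-time bin, scores every pair of counts, sums the scores, and matches accounts by maximum weight. They show that it maximizes the likelihood when visits are independent Poisson variables. They also note that their model ignores geographic proximity, and they ask whether dependence over time can be exploited. Such dependence might be captured within their design, by adapting the bins or learning better scores. We ask whether that is enough.

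Three things make a negative answer difficult. First, fine bins preserve the data to any precision, so one cannot argue that binning destroys information. Second, an arbitrary score can be negative, unbounded and different in every bin, so its sum need not concentrate. Third, a matching is global, and it may link a user correctly even when her true partner does not have the highest score.

Our approach is to construct groups of *look-alike* users. Each member is distributed like a typical user, yet all ways of pairing the group's accounts are equally likely to win, whatever the score. We then show that a large population is full of such groups.

Our contributions are as follows.

- **A lower bound for all scores (Theorem 1).** For trajectories of smoothness $\beta>1$ with random origin and heading, no score on a given convex binning links a constant fraction of users once $\ln n\gg m^{2/(\beta+1)}\ln^2m$.
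- **A matching exponent (Theorem 2).** On a Gaussian family covering every degree of smoothness, the algorithm of [14] attains the best possible exponent in its class. It only needs a suitable grid, constant rates and de-duplicated records.
- **The limit for all algorithms (Theorem 3).** For the member of index $H$ in that family, linking has a sharp threshold at $\log_2n=4Hm$. Each of a user's roughly $2m$ records is worth $2H$ bits.

For example, if velocity is a Brownian motion, about $\frac16\log_2n$ records per account are necessary and sufficient, while scoring convex bins needs $(\ln n)^{5/4+o(1)}$. Within this family, smoother motion helps the optimal adversary, and beyond $H=1$ it hurts the one who scores bins.

## 2. RELATED WORK

The theory closest to [14] is *database alignment*. Cullina, Mittal and Kiyavash [4] found the threshold for exact recovery over finite alphabets. Dai, Cullina and Kiyavash [5] treated Gaussian features, for which most users can be linked once the mutual information of a true pair exceeds $\ln n$. Shirani, Garg and Erkip [16] obtained mutual information thresholds from concentration of the information density. Wee, Yang, Fan and Mao [18] recently proved an all-or-nothing transition for high-dimensional Gaussian point clouds. These converses apply to all algorithms, so they cannot separate one class of algorithms from another. Theorem 3 follows the same mutual information principle. Its new content is the value of the information when every account has its own sampling times.

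*Linking asynchronous traces* has mostly been studied empirically. Kondor et al. [12] identify the number of co-occurring records as the main determinant of success for their matching procedure. Wang et al. [17] document the effect of mismatches in space and time, and design algorithms that tolerate them. Basık et al. [2] reward nearby bins and penalize incompatible ones. These methods are not covered by our lower bound, which gives a reason to go beyond single bins as they do. We know of no earlier lower bound that covers all per-bin scores for trajectories.

Decoding with a prescribed additive score is studied in information theory as *mismatched decoding* [15]. Some converses there also use couplings [1], for a fixed memoryless channel and a fixed metric. Here the bins are strongly dependent, the decoder is an assignment, and one coupling must defeat every score.

We use several familiar tools. Stability, defined below, is cyclical monotonicity from optimal transport. Lemma 4 is the truncation argument of soft covering and importance sampling [3]. Our count of stable subsets follows the first moment bound for increasing subsequences [6].

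## 3. RECONCILIATION OF TRAJECTORIES

### 3.1 Problem Formulation and Model

Each of $n$ users follows an independent copy of a continuous process $(M_t)_{t\in[0,1]}$ in $\mathbb R^2$. We write $\bar M_t=(t,M_t)$. In each of two domains, her account lists the points $\bar M_t$ at the times of a Poisson process of integer rate $m$. These Poisson processes are independent of each other and of the trajectories.

The accounts of domain 2 are shuffled by a uniform permutation $\sigma_I$. The *accuracy* of an algorithm is the expected fraction of users it links correctly. Limits are taken as $m\to\infty$, with $n=n(m)$. In the analysis we name both accounts of a user after that user.

A *binning* is a countable partition of $[0,1]\times\mathbb R^2$ into convex Borel sets. It may depend on $n$, $m$ and the law of $M$, but not on the data. Grids, quadtrees, and Voronoi cells crossed with time intervals all qualify. Let $a_i(u,b)$ be the number of records of $u$ in bin $b$ and domain $i$. A *score* is any family of functions $f_b:\mathbb N^2\to\mathbb R$ with $f_b(0,0)=0$. It defines the weights

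$$w_f(u,v)=\sum_b f_b\big(a_1(u,b),a_2(v,b)\big).$$

A *binned algorithm* returns a maximum weight matching for such weights. Ties are broken at random: each edge gets an independent uniform number $z(u,v)$, and matchings of equal weight are compared by their total $z$.

A set $J$ of users is *$f$-stable* if the true pairing of their accounts beats every other bijection between those accounts. Subsets of stable sets are stable, and adding terms $g(u)+g'(v)$ to the weights does not affect stability.

The users that a maximum weight matching links correctly form a stable set, whether or not the matching is required to be perfect. This remains true after links are discarded, as by the eccentricity rule of [14]. It is also true if each account simply picks its best partner. A bound on stable sets therefore covers all these variants, including Algorithm 1 of [14].

### 3.2 Mobility Model and Assumptions

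For $\beta>1$, we call the law of $M$ *$\beta$-regular* if:

- **(A1)** $M$ belongs to the Hölder space $C^\beta[0,1]$ almost surely.
- **(A2)** $M_0$ has a bounded density and is independent of $(M_t-M_0)_t$.
- **(A3)** The mean velocity $(M_t-M_{t'})/(t-t')$ has a density at most $C(1+|v|^2)^{-3/2}$, uniformly in $t\ne t'$.

The lower bound needs nothing else. For exact comparisons we use the *Gaussian model of index $H>0$*:

$$M_t=\xi_0+\xi_1t+Y_t,\qquad Y_t=\int_0^t(t-r)^{H-1/2}\,dW_r .$$

Here $\xi_0,\xi_1$ are standard Gaussian vectors and $W$ is a planar Brownian motion, all independent. The indices $H=\frac12,\frac32,\frac52$ correspond to Brownian position, velocity and acceleration.

In each coordinate,

$$\operatorname{Var}(Y_{t+g}-Y_t)=g^{2H}\Big(\frac1{2H}+\int_0^{t/g}\big((y+1)^{H-1/2}-y^{H-1/2}\big)^2dy\Big).$$

The integrand is $O(y^{2H-3})$ at infinity. Hence

$$E|M_t-M_{t'}|^2\le C|t-t'|^{2h},\tag{1}$$

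where $h=\min(H,1)$ if $H\neq1$, and $h$ is any fixed number in $(0,1)$ if $H=1$.

For $H>1$ this model is $\beta$-regular for every $\beta\in(1,H)$. Indeed, the derivative of $Y$ is a multiple of the process of index $H-1$, so (A1) follows from (1) and Kolmogorov's continuity criterion. Assumption (A2) is immediate. For (A3), the mean velocity is a centered isotropic Gaussian whose variance lies between 1 and a constant.

Given the trajectory, the counts in different bins are independent Poisson variables, as in [14]. The difference is that the two domains now share a trajectory, and never log the same event.

## 4. LOWER BOUND AND ANALYSIS

**THEOREM 1.** *Let the law of $M$ be $\beta$-regular, let $\varepsilon\in(0,1)$, and suppose that*

$$\frac{\ln n}{m^{2/(\beta+1)}\ln^2m}\to\infty .$$

*For all large $m$ and every binning, with probability at least $1-e^{-\varepsilon^2n/4}$, there is no score $f$ that has an $f$-stable set of $\varepsilon n$ or more users.*

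The score may thus depend on the data and on the true matching, which covers any method of estimating its parameters. By a union bound, the binning may also be selected in hindsight from a fixed list of $e^{o(n)}$ candidates.

The exponent comes from balancing two costs. Describing a trajectory to precision $\eta$ takes about $\eta^{-1/\beta}$ nats. This description determines the bin of a record from its time, except near bin boundaries. An undetermined record matters only if it shares its bin with another record, which happens about $m^2\eta$ times. We therefore set

$$\eta=m^{-2\beta/(\beta+1)},\qquad D=\eta^{-1/\beta}=m^2\eta=m^{2/(\beta+1)} .$$

Note that $m^{-2}\le\eta\le m^{-1}$.

Fix an integer $k\ge9$ so large that $j=\lceil3\sqrt k\rceil$ satisfies

$$j/k+(e^2/9)^j\le\varepsilon/4.\tag{2}$$

Fix $R$ so that the event $\mathcal E=\{\|M\|_{C^\beta}\le R\}$ has probability at least $1-\varepsilon/8$. In this section, constants $C$ depend only on $\beta$, $\varepsilon$ and the law of $M$.

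Let $P$ be the law of a user's count vector $X=(a_1(b),a_2(b))_b$, which takes countably many values. Let $P'$ be its law given $\mathcal E$, and let $E'$ denote expectation given $\mathcal E$. Then $P'\le2P$.

In Sections 4.1 and 4.2 all users are conditioned on $\mathcal E$. They stay in $Q=[0,1]\times[-R,R]^2$, so we replace each bin by its intersection with $Q$. We ignore intersections of volume zero, which by (A2) almost surely receive no record.

### 4.1 A Short Summary of a User

Let $\tau(A)$ be the time that $\bar M$ spends in $A\subset\mathbb R^3$. A random heading makes it unlikely that a user stays long in a thin slab.

**LEMMA 1.** *If Borel sets $A,A'$ lie in a common slab of width $w$, then*

$$E[\tau(A)\tau(A')]\le C\operatorname{vol}(A)\,w\ln(e+1/w).$$

PROOF. The chord $\bar M_t-\bar M_{t'}$ has length at least $|t-t'|$. Its direction is $\pm(1,v)/\sqrt{1+|v|^2}$, where $v$ is the mean velocity. This map to the sphere has Jacobian $(1+|v|^2)^{-3/2}$, so by (A3) the direction has a bounded density.

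If both ends of the chord lie in the slab, the component of its direction normal to the slab is at most $w/|t-t'|$ in absolute value. That event has probability at most $\min(1,Cw/|t-t'|)$, and it depends only on the increments of $M$. Given the increments, (A2) bounds the probability of $\bar M_t\in A$ by $C$ times the area of the section of $A$ at time $t$. Multiply the two bounds and integrate over $t'$ and $t$. □

By the Kolmogorov–Tikhomirov theorem [11], the ball of radius $R$ in $C^\beta[0,1]$ has an $\eta$-net in the uniform norm of size at most $\exp(C\eta^{-1/\beta})=e^{CD}$. Let $G$ be the first element of this net within $\eta$ of $M$.

Let $v_b$ and $\rho_b$ be the volume and inradius of bin $b$, and put $r_b=\min(\rho_b,\eta)$. Call $b$ *thick* if $\rho_b\ge\eta$, and *thin* otherwise. Given $M$, each count in $b$ is Poisson with mean $\mu_b=m\tau(b)$. For a thick bin, define

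$$\nu_b=m\,\big|\{t:\text{the closed }\eta\text{-ball around }(t,G_t)\text{ lies in }b\}\big|,$$

$$\gamma_b=m\,\big|\{t:\operatorname{dist}((t,G_t),\partial b)\le\eta\}\big|.$$

Both depend on $M$ only through $G$. For a thin bin, set $\nu_b=0$ and $\gamma_b=\mu_b$. In either case $\nu_b\le\mu_b\le\nu_b+\gamma_b$.

We can therefore generate the counts as follows, independently over bins and domains given $M$. Draw $\mathrm{Poisson}(\nu_b)$ *sure records* and $\mathrm{Poisson}(\gamma_b)$ *tickets*. Turn each ticket into a record with probability $(\mu_b-\nu_b)/\gamma_b$.

Looking at both domains together, we classify each bin as:

- *plain*, if it has no ticket;
- *lone*, if it has exactly one ticket, has no sure record, and $\nu_b+\gamma_b\le1/(8k)$;
- *flagged*, otherwise.

The user's *summary* $S$ consists of $G$, the set of flagged bins, and her two counts in each flagged bin. We write $\operatorname{Ent}$ for Shannon entropy in nats.

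**LEMMA 2.** *For large $m$, we have $\sum_bE'[\gamma_b(\nu_b+\gamma_b)]\le CD\ln m$ and $\operatorname{Ent}(S)\le CD\ln^2m$.*

PROOF. We first show that

$$E'[\gamma_b(\nu_b+\gamma_b)]\le Cm^2v_b\,r_b\ln(1/r_b).\tag{3}$$

By John's theorem [8], the closure of $b$ contains an ellipsoid whose threefold dilate contains $b$. The shortest semi-axis of that ellipsoid is at most $\rho_b$, so $b$ lies in a slab of width $6\rho_b$. For thin bins, (3) now follows from Lemma 1 with $A=A'=b$.

For a thick bin, let $F_b$ be the set of points within $2\eta$ of $\partial b$. Dilate $b$ about the center of a largest inscribed ball. By convexity, $F_b$ lies in the closure of the dilate by $1+2\eta/\rho_b$, and it misses the interior of the dilate by $(1-2\eta/\rho_b)_+$. Hence $\operatorname{vol}(F_b)\le Cv_b\eta/\rho_b$. Moreover $b\cup F_b$ lies in a slab of width $10\rho_b$, and we have $\gamma_b\le m\tau(F_b)$ and $\nu_b\le m\tau(b)$. Lemma 1 with $A=F_b$ gives (3).

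Since $r_b\le\eta$ and $\sum_bv_b=\operatorname{vol}(Q)$, summing (3) proves the first claim.

Given $M$, bin $b$ is flagged with probability at most $16k\gamma_b(\nu_b+\gamma_b)$. If $\nu_b+\gamma_b>1/(8k)$, this holds because the expected number of tickets is $2\gamma_b$. Otherwise a flag requires a ticket and a second ticket or sure record. The expected number of such ordered pairs is $4\gamma_b(\nu_b+\gamma_b)$. By (3), the probability $p_b$ of a flag satisfies

$$p_b\le q_b:=Cm^2v_br_b\ln(1/r_b).$$

In particular, almost surely only finitely many bins are flagged. Taking $C\ge1$, we also have $q_b\ge r_b^4$, because $v_b\ge r_b^3$.

Given a flag, each count in $b$ has mean at most $m/p_b$. A variable in $\mathbb N$ with mean $x$ has entropy at most $\ln(e(1+x))$. So the part of $S$ describing $b$ has entropy at most

$$p_b\ln\frac e{p_b}+2p_b\ln\frac{2em}{p_b}\le3p_b\ln\frac{2em}{p_b}\le3q_b\ln\frac{2em}{r_b^4}.$$

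The last step uses that $p\ln(2em/p)$ increases on $(0,1]$. As $r_b\le\eta\le1/m$, this is at most $Cm^2v_br_b\ln^2(1/r_b)\le Cv_bD\ln^2m$. Sum over $b$ and add $\operatorname{Ent}(G)\le CD$. □

### 4.2 Constructing Look-Alikes

Define the reduced score

$$\tilde f_b(a,a')=f_b(a,a')-f_b(a,0)-f_b(0,a').$$

It vanishes if either count is zero, and it has the same stable sets as $f$.

Users drawn independently given a common summary would not suffice for our purpose. The ticket of one could meet a record of another, which would break the symmetry between true and false pairs. We exclude such meetings without changing the law of any single user.

**LEMMA 3.** *There is an exchangeable law $\Gamma$ on $k$-tuples of count vectors, with all marginals equal to $P'$, such that:*

*(i) For every score $f$, the law of the $k\times k$ matrix $(w_{\tilde f}(u,v))$ is invariant under permutations of its columns.*

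*(ii) In each thin bin, either all $k$ users have the same pair of counts, or they have at most one record in total.*

*(iii) $\mathrm{KL}(\Gamma\,\|\,P^{\otimes k})\le CD\ln^2m$.*

PROOF. *Construction.* Draw a summary $S$. Then draw trajectories $M^1,\dots,M^k$ independently from the law of $M$ given $S$. For a single user, the bins are independent given $(M,S)$, because $S$ imposes a separate condition on each bin. It is thus enough to couple the $k$ users in each bin, independently over bins.

In a flagged bin, give every user the counts listed in $S$.

Now consider an unflagged bin, and drop the index $b$. The value $\nu$ is common to all users. Given $(M^i,S)$, the state of user $i$ should have the following law $\pi_i$. With some probability $\theta_i$ it is lone, and then it holds at most one record. Otherwise it is plain, with two independent $\mathrm{Poisson}(\nu)$ counts. Explicitly,

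$$\theta_i=\frac{2\gamma^ie^{-2\nu}}{1+2\gamma^ie^{-2\nu}}\quad\text{if }\nu+\gamma^i\le\frac1{8k},\qquad\theta_i=0\quad\text{otherwise}.$$

Put $\theta=\max_i\theta_i$. In a thick bin all $\theta_i$ equal $\theta$, and in a thin bin $\nu=0$.

Call a state *empty* if it is plain with no record. We allow three kinds of joint outcome.

- **(a)** All users are plain, and not all are empty. Each such outcome gets $1-\theta$ times its probability under $2k$ independent $\mathrm{Poisson}(\nu)$ counts.
- **(b)** One user $i$ is in a lone state $x$, and all others are empty. This gets probability $\pi_i(x)$.
- **(c)** All users are empty. This gets the remaining mass, $(1-\theta)e^{-2k\nu}-(\sum_i\theta_i-\theta)$.

The mass in (c) is nonnegative. This is clear if $\theta=0$. Otherwise $\nu\le1/(8k)$ and $\theta\le1/(4k)$, so it is at least $\frac34e^{-1/4}-\frac14>0$.

User $i$ has marginal $\pi_i$. Lone states have the right probability by (b). Nonempty plain states have the right probability by (a), since either $\theta_i=\theta$ or $\nu=0$. The empty state takes the rest.

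The resulting law $\Gamma$ is exchangeable with marginals $P'$. It satisfies (ii), because (a) has probability zero in a thin bin.

*Symmetry.* Condition on $S$ and the trajectories. A flagged bin contributes a constant matrix to $w_{\tilde f}$. In an unflagged bin, outcomes (b) and (c) contribute the zero matrix. The contribution of that bin therefore has the law of a mixture. With probability $\theta$ it is zero, and otherwise it is $(\tilde f_b(A_u,A'_v))_{u,v}$ for $2k$ independent $\mathrm{Poisson}(\nu)$ variables $A_u,A'_v$.

Each of these laws is invariant under column permutations. The bins are independent, and almost surely only finitely many contribute. This proves (i).

*Divergence.* Compare the coupling in an unflagged bin with $\pi_1\otimes\dots\otimes\pi_k$, using $1-\theta\ge e^{-2\theta}$. Outcomes (a) have likelihood ratio at most $e^{2k\theta}$ and total mass at most $2k\nu$. Outcomes (b) have ratio at most $e^{2k(\theta+\nu)}$ and total mass at most $k\theta$. Outcome (c) has ratio at most 1, because its mass is at most

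$$\Big(1-\sum_i\theta_i\Big)e^{-2k\nu}\le\prod_i\big((1-\theta_i)e^{-2\nu}\big).$$

The divergence in this bin is thus at most

$$6k^2\theta(\theta+\nu)\le24k^2\sum_i\gamma^i(\nu+\gamma^i).$$

Let $\Gamma_S$ and $P'_S$ denote laws given $S$. Sum over bins, keep only the counts, and average over the trajectories, which are independent given $S$. Data processing, convexity and Lemma 2 give

$$E'\,\mathrm{KL}\big(\Gamma_S\,\|\,(P'_S)^{\otimes k}\big)\le CD\ln m.$$

All marginals of $\Gamma_S$ equal $P'_S$. Hence, by convexity again,

$$\mathrm{KL}(\Gamma\|P^{\otimes k})\le E'\,\mathrm{KL}(\Gamma_S\|P^{\otimes k})=E'\,\mathrm{KL}\big(\Gamma_S\|(P'_S)^{\otimes k}\big)+k\,E'\,\mathrm{KL}(P'_S\|P).$$

Since $P'\le2P$, the last expectation exceeds the mutual information of $X$ and $S$ by at most $\ln2$. It is therefore at most $\operatorname{Ent}(S)+\ln2$, and Lemma 2 gives (iii). □

### 4.3 Proof of the Lower Bound

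A group of small divergence can be hidden in a large population. Fix disjoint blocks $B_2,\dots,B_k\subset\{2,\dots,n\}$, each of size $N=\lfloor(n-1)/(k-1)\rfloor$. To form the *planted population*, draw $(X^1,\dots,X^k)$ from $\Gamma$. Give $X^1$ to user 1, and give $X^i$ to a uniformly chosen user of $B_i$ for $i\ge2$. Everyone else gets an independent draw from $P$.

**LEMMA 4.** *Let $\kappa=\mathrm{KL}(\Gamma\|P^{\otimes k})$. The planted population is within total variation distance*

$$k\big(N^{-1/4}+2(\kappa+1)/\ln N\big)$$

*of $P'\otimes P^{\otimes(n-1)}$.*

The proof is in the appendix. Under the hypothesis of Theorem 1, this distance tends to zero uniformly over binnings.

PROOF OF THEOREM 1. We return to the original bins, calling one thick if its intersection with $Q$ is thick. Call a set of users *clean* if both of the following hold:

- each of its accounts has at most $2m$ records;
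- in every bin that is not thick, its users either all have the same pair of counts or have at most one record in total.

Subsets of clean sets are clean. By Lemma 3(ii), a group drawn from $\Gamma$ is clean with probability $1-o(1)$.

Call a set *$f$-admissible* if all its clean subsets of size $j$ are $f$-stable. Let $\Phi_f$ be the largest size of an admissible set. Stable sets are admissible, so it suffices to bound $\max_f\Phi_f$.

*Step 1: the mean, for one score.* Let $A$ be uniform among the largest admissible sets. By symmetry, $E\Phi_f/n=\Pr[1\in A]$. Conditioning user 1 on $\mathcal E$ changes this probability by at most $\varepsilon/8$. Passing to the planted population changes it by $o(1)$.

In the planted population, let $Z$ be the set of $k$ planted users. The choice of $A$ does not depend on the users' names and $\Gamma$ is exchangeable, so $\Pr[1\in A]=E|A\cap Z|/k$.

On a fixed $j$-subset of $Z$, exactly one bijection wins, almost surely. By Lemma 3(i) and the independence of the tie-breakers, all $j!$ bijections are equally likely to win. So $Z$ has a stable $j$-subset with probability at most

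$$\binom kj\frac1{j!}\le\Big(\frac{e^2k}{j^2}\Big)^j\le(e^2/9)^j.$$

If $Z$ is clean and has no such subset, then $|A\cap Z|<j$. By (2), in the original population,

$$E\Phi_f/n\le\varepsilon/8+\varepsilon/4+o(1)\le\varepsilon/2$$

for large $m$, uniformly over scores and binnings.

*Step 2: concentration.* Group the count vector of user $u$ with the tie-breakers $z(u,v)$ and $z(v,u)$ for $v\le u$. These $n$ groups are independent. Changing group $u$ does not affect the admissibility of sets that omit $u$, so it changes $\Phi_f$ by at most 1. The bounded differences inequality [13] gives

$$\Pr[\Phi_f\ge\varepsilon n]\le e^{-\varepsilon^2n/2}.$$

*Step 3: all scores.* On a clean set, the bins that are not thick contribute equally to every bijection. There are at most $C\eta^{-3}\le Cm^6$ thick bins. So only $d\le Cm^8$ values of $f$ matter, namely $f_b(a,a')$ for thick $b$ and $a,a'\le2m$.

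On a clean $j$-set, the weight difference between two bijections is a linear form in these values with integer coefficients in $[-j,j]$. There are at most $L=(2j+1)^d$ such forms. Two scores that give each form the same sign (positive, negative or zero) define the same random variable $\Phi_f$.

A family of $L$ linear forms on $\mathbb R^d$ has at most $(2L+1)^d$ sign patterns. This follows from the usual recursion $s(L,d)\le s(L-1,d)+2s(L-1,d-1)$. Hence there are only $\exp(O(m^{16}))$ distinct variables $\Phi_f$. Since $n$ grows faster than any power of $m$, a union bound completes the proof. □

The loss does not come from rounding. For fixed $n$ and $m$, the counts on finer and finer dyadic grids determine the records. By martingale convergence, the best accuracy attainable from those counts tends to the unrestricted optimum. What Theorem 1 rules out is extracting that information with a sum over bins.

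## 5. COMPARISON AND CASE STUDIES

We now compare binned and unrestricted algorithms in the Gaussian model.

### 5.1 The Best Binned Algorithm

Let $N(u,v)$ be the number of bins in which both $a_1(u,b)\ge1$ and $a_2(v,b)\ge1$. Maximizing the total of $N$ over perfect matchings is a special case of the algorithm of [14].

To see this, de-duplicate the records in each bin, as their implementation does. Use one visit rate $\lambda>0$ for all bins, and action probabilities $p_1,p_2\in(0,1)$. Their score is $\ln\phi$, where $\phi$ is the likelihood ratio of their model, and

$$\frac{\phi(1,1)\,\phi(0,0)}{\phi(1,0)\,\phi(0,1)}=1+\frac1{\lambda(1-p_1)(1-p_2)}>1.$$

Their weight is thus a positive multiple of $N(u,v)$, plus terms of the form $g(u)+g'(v)$.

**THEOREM 2.** *Consider the Gaussian model of index $H$, with $h$ as in (1). For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $m$. If $\ln n\le c\,m^{2h/(H+h)}$, then on a suitable rectangular grid, the maximum weight perfect matching for $N$ has accuracy at least $1-\varepsilon$.*

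The proof is in the appendix. The exponent $2h/(H+h)$ is 1 for $H<1$, and can be taken arbitrarily close to 1 for $H=1$. For $H>1$ it is $2/(H+1)$, which matches Theorem 1 as $\beta\uparrow H$.

### 5.2 The Best Unrestricted Algorithm

**THEOREM 3.** *Consider the Gaussian model of index $H$. Let $I=4Hm\ln2$ and fix $\varepsilon\in(0,1)$.*

*(i) If $\ln n\le(1-\varepsilon)I$, an algorithm that knows $H$ achieves accuracy $1-o(1)$ by evaluating $n^2$ Gaussian likelihood ratios and computing one matching.*

*(ii) If $\ln n\ge(1+\varepsilon)I$, every algorithm has accuracy $o(1)$.*

For two accounts, let $\iota$ be the log-likelihood ratio of their having one owner against their having independent owners.

**LEMMA 5.** *For a true pair, $E|\iota-I|=o(m)$.*

The proof is in the appendix, and it rests on a scaling argument. Merging the two accounts doubles the sampling rate. On a logarithmic average, this shrinks the error in predicting the next position by a factor $2^H$ in each coordinate. Each of about $2m$ records therefore contributes $2H$ bits.

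PROOF OF THEOREM 3. For a false pair $Ee^{\iota}\le1$, so $\Pr[\iota>x]\le e^{-x}$.

(i) Give weight 1 to pairs with $\iota>(1-\varepsilon/2)I$, and weight 0 to the rest. Fix a user. By Lemma 5 her true edge has weight 1 with probability $1-o(1)$. The probability that any other edge at her accounts has weight 1 is at most $2ne^{-(1-\varepsilon/2)I}=o(1)$. When her true edge is the only such edge, every maximum weight matching contains it.

(ii) Fix $\delta\in(0,\frac12)$. For each account $u$ of domain 1, list the accounts of domain 2 whose pair with $u$ has $\iota>(1-\delta)I$. The expected length of this list is at most $1+ne^{-(1-\delta)I}$. By Lemma 5 and Markov's inequality, with probability $1-o(1)$ the list contains $\sigma_I(u)$ and has length at most $\ell=ne^{-(1-2\delta)I}$. Call the list good in that case.

Suppose an algorithm links $u$ correctly with probability $\alpha_u$. We treat its random seed as part of the data. Either it is right, or it is wrong and the list is good, or neither holds. Revealing which case occurs gives

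$$\operatorname{Ent}(\sigma_I(u)\mid\text{data})\le\ln3+(1-\alpha_u)\ln\ell+o(\ln n).$$

Given $\sigma_I$, the law of the data has divergence $nE\iota$ from the law of $2n$ independent accounts. This bounds the mutual information between $\sigma_I$ and the data, so

$$\operatorname{Ent}(\sigma_I\mid\text{data})\ge\ln n!-nE\iota\ge n\big(\ln n-I-o(m)\big).$$

Sum the first inequality over $u$, and let $\alpha$ be the accuracy. We get $\alpha\ln\ell\le2\delta I+o(\ln n)$. Since $\ln\ell\ge\ln n-I\ge\frac{\varepsilon}{1+\varepsilon}\ln n\ge\varepsilon I$, it follows that $\alpha\le2\delta/\varepsilon+o(1)$. Now let $\delta\to0$. □

### 5.3 Comparison

The table shows how many records per account are needed to reach any fixed accuracy in $(0,1)$. For $H\le1$, the lower bound in the last column comes from Theorem 3. For $H>1$ it comes from Theorem 1.

| Motion | $H$ | Best algorithm | Best binned algorithm |
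|---|---|---|---|
| Brownian position | $1/2$ | $\sim\frac12\log_2n$ | $\Theta(\ln n)$ |
| Brownian velocity | $3/2$ | $\sim\frac16\log_2n$ | $(\ln n)^{5/4+o(1)}$ |
| Brownian acceleration | $5/2$ | $\sim\frac1{10}\log_2n$ | $(\ln n)^{7/4+o(1)}$ |
| General | $H$ | $\sim\frac1{4H}\log_2n$ | $(\ln n)^{\max\{1,(H+1)/2\}+o(1)}$ |

**Table 1: Records per account needed to link $n$ users in the Gaussian model.**

## 6. CONCLUSION

In the Gaussian model, no choice of convex bins or scores improves on the exponent of the algorithm of [14]. When users have a velocity, however, an algorithm that compares records across bins needs fewer records by a power of $\ln n$, and that power grows without bound with the smoothness. A privacy audit that tries only binned attacks can therefore link almost nobody in a dataset where almost everybody can be linked.

Our results are asymptotic and assume exact positions. They leave several questions open. Does the lower bound hold for non-convex bins, for several overlapping grids, or for any weight that sums a kernel over pairs of records? How much location noise does it take to close the gap?

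## 7. REFERENCES

[1] E. Asadi Kangarshahi and A. Guillén i Fàbregas. A single-letter upper bound to the mismatch capacity. *IEEE Transactions on Information Theory*, 2021.

[2] F. Basık, H. Ferhatosmanoğlu, and B. Gedik. SLIM: Scalable linkage of mobility data. In *SIGMOD*, 2020.

[3] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[4] D. Cullina, P. Mittal, and N. Kiyavash. Fundamental limits of database alignment. In *ISIT*, 2018.

[5] O. E. Dai, D. Cullina, and N. Kiyavash. Database alignment with Gaussian features. In *AISTATS*, 2019.

[6] J. M. Hammersley. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

[7] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[8] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

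[9] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 1973.

[10] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B*, 1968.

[11] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

[12] D. Kondor, B. Hashemian, Y.-A. de Montjoye, and C. Ratti. Towards matching user mobility traces in large-scale datasets. arXiv:1709.05772.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[14] C. Riederer, Y. Kim, A. Chaintreau, N. Korula, and S. Lattanzi. Linking users across domains with location data: Theory and validation. In *WWW*, 2016.

[15] J. Scarlett, A. Guillén i Fàbregas, A. Somekh-Baruch, and A. Martinez. Information-theoretic foundations of mismatched decoding. arXiv:2003.11694.

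[16] F. Shirani, S. Garg, and E. Erkip. A concentration of measure approach to database de-anonymization. In *ISIT*, 2019.

[17] H. Wang, C. Gao, Y. Li, G. Wang, D. Jin, and J. Sun. De-anonymization of mobility trajectories: Dissecting the gaps between theory and practice. In *NDSS*, 2018.

[18] T. L. H. Wee, K. Y. Yang, Z. Fan, and C. Mao. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026, 2026.

## 8. APPENDIX

### 8.1 Proof of Lemma 4

Plant $X^2,\dots,X^k$ one at a time. At step $i$, condition on $X^1,\dots,X^{i-1}$, and let $L$ be the density with respect to $P$ of the conditional law of $X^i$. This step changes only the law of block $B_i$. It multiplies $P^{\otimes N}$ by the density $\frac1N\sum_lL(y_l)$. Its cost in total variation is therefore at most

$$\tfrac12\,E\Big|\frac1N\sum_{l=1}^NL(y_l)-1\Big|,$$

where the $y_l$ are independent draws from $P$.

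Split $L$ into $L\mathbf 1_{L\le\sqrt N}$ and $L\mathbf 1_{L>\sqrt N}$, and center each part. The average of the first part has variance at most $N^{-1/2}$. The second part contributes at most $2\Pr_\Gamma[L(X^i)>\sqrt N]$ to the expectation.

By the chain rule, $E_\Gamma\ln L(X^i)\le\kappa$. The negative part of $\ln L(X^i)$ has mean at most 1, because $x\ln(1/x)\le1$. Markov's inequality then gives $\Pr_\Gamma[L(X^i)>\sqrt N]\le2(\kappa+1)/\ln N$. Summing over $i$ proves the lemma. □

### 8.2 Proof of Theorem 2

Let $D=m^{2h/(H+h)}$, so that $D\le m$. For $\delta\in(0,1)$ to be chosen, use time slots of length $\Delta=\delta D/m^2$ and square cells of side $s=\Delta^h$. Then

$$m\Delta\le1,\qquad m^2\Delta=\delta D,\qquad s^2D^{2H}=\delta^{2h}.$$

*True pairs.* Call a slot *calm* if the user spends at least half of it within distance $Vs$ of her position at its start. By (1) and Markov's inequality, a slot fails to be calm with probability at most $C/V^2$. Fix $V$, independently of $\delta$, so that with probability at least $1-\varepsilon/2$ at least half of the $\lfloor1/\Delta\rfloor$ full slots are calm.

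In a calm slot, some bin is occupied for a time of at least $\Delta/(2(2V+2)^2)$. Given the trajectory, both domains hit this bin with probability at least $c_V(m\Delta)^2$, independently over slots. When half the slots are calm, $N(u,u)$ therefore dominates a binomial variable of mean at least $4\alpha\delta D$, where $\alpha\in(0,1)$ depends only on $V$.

Put $j=\lceil\alpha\delta D\rceil$, which is at most $D$ for large $m$. By Chebyshev's inequality, $N(u,u)>2j$ with probability at least $1-\varepsilon/2-o(1)$.

*False pairs.* Suppose $u\ne v$ and $N(u,v)\ge j$. Then there are record times $t_1<\dots<t_j$ of $u$ and distinct record times $t'_1,\dots,t'_j$ of $v$ such that

$$|t_i-t_i'|\le\Delta\quad\text{and}\quad|M^u_{t_i}-M^v_{t'_i}|\le\sqrt2\,s\qquad\text{for all }i.$$

Fix these times, and put $g_i=t_i-t_{i-1}$ with $t_0=0$. We use one-sided local nondeterminism (cf. [9]). Condition on $M^v$, on $\xi^u_0,\xi^u_1$, and on $W^u$ up to time $t_{i-1}$. Then $M^u_{t_i}$ is Gaussian with variance $g_i^{2H}/(2H)$ in each coordinate. So the $i$th spatial condition has conditional probability at most $\min(1,Cs^2g_i^{-2H})$.

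The expected sum over distinct tuples of Poisson points is the integral against the product intensity (the Mecke formula [7]). We also have $\mathbf 1\{\sum g_i\le1\}\le e^{j(1-\sum g_i)}$. Hence

$$\Pr[N(u,v)\ge j]\le\Big(2e\,m^2\Delta\int_0^\infty\min(1,Cs^2g^{-2H})\,e^{-jg}\,dg\Big)^j\le\Big(\frac{2e\,\psi(\delta)}{\alpha}\Big)^j,$$

where we substituted $x=jg$ and set

$$\psi(\delta)=\int_0^\infty\min(1,C\delta^{2h}x^{-2H})\,e^{-x}\,dx.$$

By dominated convergence, $\psi(\delta)\to0$ as $\delta\to0$. Fix $\delta$ so that the bound is at most $e^{-j}$, and take $c=\alpha\delta/3$. Then $n^2e^{-j}\to0$, so with probability $1-o(1)$ all false pairs have weight below $j$.

On that event, every user with $N(u,u)>2j$ is linked correctly. Otherwise we could replace the two false edges at her accounts by her true edge and one other edge, which would increase the weight. □

### 8.3 Proof of Lemma 5

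For a finite set $T\subset(0,1]$, let $\Sigma_T$ and $K_T$ be the covariance matrices of one coordinate of $M$ and of $Y$ at the times in $T$. Write $\Lambda(T)=\ln\det\Sigma_T$, with $\Lambda(\emptyset)=0$. We claim that for $T$ Poisson of rate $m$,

$$\Lambda(T)=-2H|T|\ln m+c_Hm+o(m)\quad\text{in }L^1,\tag{4}$$

where $c_H$ is a finite constant.

*The lemma follows from (4).* Let $T_1,T_2$ be the sampling times of a true pair, and let $T=T_1\cup T_2$. The times have the same law under both hypotheses, and the two coordinates are independent. Hence

$$\iota=\Lambda(T_1)+\Lambda(T_2)-\Lambda(T)+\tfrac12(\chi_1+\chi_2-\chi).$$

Given the times, $\chi_1,\chi_2,\chi$ are chi-square variables with $2|T_1|$, $2|T_2|$ and $2|T|$ degrees of freedom. Their means cancel, so the last term is $O(\sqrt m)$ in $L^1$.

Apply (4) at rates $m$, $m$ and $2m$. The terms in $c_H$ and in $\ln m$ cancel. What remains is $2H|T|\ln2+o(m)=I+o(m)$ in $L^1$.

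We prove (4) in three steps, working with one coordinate.

*Step 1: superadditivity.* Extend $Y$ to $[0,\infty)$. Let $t_1<t_2<\cdots$ be a Poisson process of rate 1, with $t_0=0$ and gaps $g_i=t_i-t_{i-1}$. For integers $0\le a<b$, let $F(a,b)$ be the log-determinant of the covariance matrix of

$$\int_a^{t_i}(t_i-r)^{H-1/2}\,dW_r,\qquad t_i\in(a,b].$$

By self-similarity, $\ln\det K_T+2H|T|\ln m$ has the law of $F(0,m)$.

For $a<b<c$ we have $F(a,c)\ge F(a,b)+F(b,c)$. Indeed, the determinant is the product of that of the first block and that of the conditional covariance of the second block given the first. Conditioning on all of $W$ up to time $b$ can only reduce this covariance, and it leaves exactly the matrix defining $F(b,c)$.

The array $F$ is stationary under the unit shift of the Poisson process, which is ergodic. Kingman's theorem [10] states that for such a superadditive array, $F(0,m)/m$ converges in $L^1$ to a finite constant, provided $E|F(0,m)|=O(m)$. We verify this condition next.

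*Step 2: integrability.* Write $F(0,m)=\sum_{t_i\le m}\ln V_i$, where $V_i$ is the variance of $Y_{t_i}$ given the earlier samples. We always have $V_i\ge g_i^{2H}/(2H)$. Put $q=\lfloor H\rfloor+1$. For $i\le q$ we use the upper bound $V_i\le t_i^{2H}/(2H)$.

For $i>q$, let $L=t_i-t_{i-q}$, and let $g$ be the least of the $q$ gaps in that interval. Lagrange extrapolation gives coefficients $c_{i-q},\dots,c_i$ with $c_i=1$ such that $\sum_lc_l\,p(t_l)=0$ for every polynomial $p$ of degree below $q$. They satisfy $\sum_l|c_l|\le B:=(q+1)(L/g)^q$. Then

$$V_i\le\int_0^{t_i}\Big(\sum_{l:\,t_l>r}c_l(t_l-r)^{H-1/2}\Big)^2dr.$$

By the triangle inequality in $L^2$, the range $r>t_{i-q}-L$ contributes at most $CB^2L^{2H}$. On the remaining range, Taylor's theorem bounds the sum in absolute value by $CBL^q(t_{i-q}-r)^{H-1/2-q}$. Since $q>H$, this range also contributes at most $CB^2L^{2H}$.

Together these bounds give

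$$|F(0,m)|\le C\sum_{t_i\le m}(1+|\ln g_i|).$$

The right side has mean $O(m)$, by Wald's identity applied at the first arrival after time $m$.

*Step 3: initial position and velocity.* It remains to compare $\Sigma_T$ with $K_T$. We have $\Sigma_T=K_T+x_0x_0^\top+x_1x_1^\top$, where $x_l=(t^l)_{t\in T}$. The matrix determinant lemma and Hadamard's inequality give

$$0\le\Lambda(T)-\ln\det K_T\le\sum_{l=0}^1\ln\big(1+x_l^\top K_T^{-1}x_l\big).$$

For nonempty $T$, let $t_*=\min T$. Fix a smooth function $\zeta$ that vanishes near 0 and equals 1 on $[1,\infty)$. Then $\varphi(t)=t^l\zeta(t/t_*)$ agrees with $x_l$ on $T$.

Since $\varphi$ vanishes near 0, it is the $(q+1)$-fold integral of $\varphi^{(q+1)}$. Split this integral into fractional integrals of orders $H+\frac12$ and $q+\frac12-H>0$. This gives

$$\varphi(t)=\int_0^t(t-r)^{H-1/2}\omega(r)\,dr,\qquad\sup_{[0,1]}|\omega|\le Ct_*^{-(q+1)}.$$

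Thus $x_l$ is the vector of covariances between $(Y_t)_{t\in T}$ and $\int_0^1\omega\,dW$. The quantity $x_l^\top K_T^{-1}x_l$ is the variance of the projection of that integral on the span of the $Y_t$, so it is at most $\int_0^1\omega^2$.

Therefore $\Lambda(T)-\ln\det K_T\le C(1+\ln(1/t_*))$, which has mean $O(\ln m)$. This proves (4) and the lemma. □
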